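\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\setH}{\mathcal{H}}
\newcommand{\setQ}{\mathcal{Q}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vone}{\mathbf{1}}
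\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vmu}{\boldsymbol{\mu}}

\title{SeqALO: Prediction intervals and error rates in $\log\log n$ rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate leave-one-out (ALO) predictions are functions of the diagonal of a model's Jacobian, and RandALO estimates their average loss from one batch of Jacobian--vector products. We ask how many products it takes to obtain two summaries that involve a threshold: the misclassification rate, and the residual quantile that sets the width of a jackknife prediction interval. The answer depends on how often one may inspect the results before choosing further products. Under a margin and incoherence condition, an error of order $n^{-1/2}$ on $n$ samples costs $\Theta(n^{1/2})$ products in one round, $\Theta(n^{1/6})$ in two, $\Theta(n^{1/14})$ in three, and $\Theta(\log^2 n)$ in $\log_2\log n$ rounds or more. We give an algorithm, SeqALO, and a matching lower bound for every number of rounds and every accuracy down to $n^{-1/2}$.
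\end{abstract}

\section{Introduction}

Leave-one-out predictions are used for more than estimating a mean squared error. In classification, one reports how many of them have the wrong sign. In regression, a quantile of the absolute leave-one-out residuals gives the half-width of the jackknife prediction interval. Both summaries are attractive in high dimensions, where training residuals are too small and holding out a fixed share of the data changes the model.

Approximate leave-one-out \citep[ALO;][]{rad2020} obtains these predictions from a single fit and the diagonal of its Jacobian. For large problems the diagonal is expensive, while the product of the Jacobian with a vector costs one linear solve. The RandALO method of \citet{nobel2024} therefore estimates the diagonal from $m$ random products and removes the resulting bias in the risk by extrapolating in $1/m$. In their experiments a value of $m$ that does not grow with the sample size $n$ works well.

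The extrapolation is derived for analytic risk functions, and a threshold poses a different problem. A point far from the threshold can be classified from a crude estimate of its diagonal entry, whereas a point close to it needs a precise one, and we do not know in advance which points are close. This suggests using the first products to decide where to aim the later ones. How much can that save, and can a constant number of products reach an error of order $n^{-1/2}$, the usual sampling error of a proportion or a quantile?

Table~\ref{tab:rates} gives the answer. A \emph{round} is a batch of products whose vectors are all chosen before any of its results are seen, so RandALO uses one round. No choice of vectors and no debiasing rule lets a one-round method reach $n^{-1/2}$ with fewer than order $\sqrt n$ products. A second round lowers the cost to $n^{1/6}$. After about $\log_2\log n$ rounds it levels off at $\log^2 n$, and further rounds do not help.

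\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
Rounds & $1$ & $2$ & $3$ & fixed $k$ & $\geq \log_2\log n$\\
\midrule
Products for error $O(n^{-1/2})$ & $n^{1/2}$ & $n^{1/6}$ & $n^{1/14}$ & $n^{1/(2^{k+1}-2)}$ & $\log^2 n$\\
Error with $O(1)$ products & $n^{-1/3}$ & $n^{-3/7}$ & $n^{-7/15}$ & $n^{-(2^k-1)/(2^{k+1}-1)}$ & \\
\bottomrule
\end{tabular}
\caption{Optimal cost and accuracy for the ALO misclassification rate and the ALO residual quantile, over the regular instances of Section~\ref{sec:setup}. Every entry is sharp up to a constant factor.}
\label{tab:rates}
\end{table}

\paragraph{Contributions.} We establish the following.
\begin{enumerate}
\item We give a method, SeqALO (Algorithm~\ref{alg:seqalo}), that estimates either summary in a prescribed number of rounds using the same inputs as RandALO, and we bound its error (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all algorithms with these inputs, with a constant that does not depend on the number of rounds (Theorem~\ref{thm:lower}).
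\item We show that finite smoothness of the residual distribution does not remove the $\log^2 n$ cost (Corollary~\ref{cor:smooth}). The same argument shows that the complexity $\eps^{-2}\log^2(1/\eps)$ obtained by \citet{giles2019} for nested simulation is optimal (Corollary~\ref{cor:nested}).
\item We show that our incoherence assumption cannot be dropped (Proposition~\ref{prop:coherent}), and we verify our assumptions for ridge regression with Gaussian noise (Proposition~\ref{prop:ridge}).
\end{enumerate}

\subsection{Related work}

The coverage of jackknife intervals is studied by \citet{barber2021}, \citet{steinberger2023} and \citet{amann2023}, and \citet{cong2026} use ALO to accelerate such intervals. We take the interval as given and study the cost of computing it.

Randomized diagonal estimation is due to \citet{bekas2007}, following \citet{hutchinson1989}; see \citet{epperly2026} for a survey. Its entrywise error is of order $m^{-1/2}$, so resolving every entry to $n^{-1/2}$ is no cheaper than forming the matrix. \citet{kline2020} and \citet{nobel2024} correct the leading bias that randomly estimated leverages cause in a smooth average. Lower bounds for matrix--vector algorithms are known for the trace \citep{wimmer2014,meyer2021,jiang2021}. Our reduction to a Gaussian experiment uses the conditioning argument for Gaussian matrices found in \citet{simchowitz2018}.

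The closest methods come from nested simulation, where one estimates the probability that a conditional expectation exceeds a threshold \citep{gordy2010}. \citet{broadie2011} allocate more samples to scenarios near the threshold. \citet{giles2019} combine this with multilevel Monte Carlo \citep{giles2008} and also treat quantiles. We borrow this combination, their rule of letting the effort decay as a power of the estimated margin with exponent between one and two, and the random levels of \citet{rhee2015}. Their procedure repeatedly doubles the sample size, which takes order $\log(1/\eps)$ rounds, and it relies on independent samples. In our problem the noise in one coordinate is created by the effort spent on the others.

Doubly exponential schedules and $\log\log n$ rounds are familiar from batched bandits \citep{perchet2016,gao2019}. Perturbations that are hidden by Gaussian noise are used by \citet{wang2022} for the median of an infinite-armed bandit. We are not aware of an earlier determination of the trade-off between rounds and cost for our problem or for nested simulation.

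\section{Approximate leave-one-out with thresholds}
\label{sec:setup}

Let $\widehat\vbeta$ minimize $\sum_{i=1}^n \ell(y_i,\vx_i^\top\vbeta)+r(\vbeta)$, where $r$ is convex and $\ell''>0$, with derivatives taken in the second argument. Write $\hat y_i=\vx_i^\top\widehat\vbeta$, $c_i=\ell'(y_i,\hat y_i)/\ell''(y_i,\hat y_i)$ and $\mH=\mathrm{diag}(\ell''(y_i,\hat y_i))$. The ALO predictions are
\begin{equation}
\tilde y_i=\hat y_i+c_i\frac{J_{ii}}{1-J_{ii}},
\qquad
\mJ=\mH^{1/2}\mX\bigl(\mX^\top\mH\mX+\nabla^2r(\widehat\vbeta)\bigr)^{-1}\mX^\top\mH^{1/2},
\end{equation}
where we assume $J_{ii}<1$. In terms of the Jacobian $\widetilde\mJ$ of \citet{nobel2024}, we have $\mJ=\mH^{1/2}\widetilde\mJ\mH^{-1/2}$. The two matrices have the same diagonal, and a product with one costs a product with the other. The same rescaling applies to the non-smooth regularizers of their Theorem~2. In either case $\mJ$ is symmetric and $0\preceq\mJ\preceq\mI$.

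Both of our summaries are properties of the curve
\begin{equation}
F(q)=\frac1n\sum_{i=1}^n\ind\{J_{ii}\leq\tau_i(q)\},\qquad q\in\setQ,
\end{equation}
where $\setQ$ is a compact interval and the thresholds $\tau_i\colon\setQ\to[-1,1]$ are known and nondecreasing.

For the squared loss, $y_i-\tilde y_i=(y_i-\hat y_i)/(1-J_{ii})$. Thus $F$ is the distribution function of the absolute ALO residuals when $\setQ\subset(0,\infty)$ and
\begin{equation}
\tau_i(q)=\max\{-1,\;1-|y_i-\hat y_i|/q\}.
\label{eq:tau}
\end{equation}
These thresholds are Lipschitz with constant $2/\min\setQ$. For the logistic loss, let $\setQ$ be a single point, and let $\tau_i=y_i\hat y_i/(y_i\hat y_i+|c_i|)$ if $y_i\hat y_i\geq0$ and $\tau_i=-1$ otherwise. Then $1-F$ is the ALO misclassification rate.

The \emph{counting task} is to estimate $F(q)$ at a given $q$. The \emph{quantile task} is to estimate
\[
q^*=\min\{q\in\setQ\colon F(q)\geq1-\alpha\},
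\]
which we assume exists, for a fixed $\alpha\in(0,1)$. The jackknife interval at a new point $\vx$ is $\vx^\top\widehat\vbeta\pm q^*$. If the test residual has a bounded density given the training data, an error $\eps$ in $q^*$ changes the coverage by $O(\eps)$.

Like RandALO, an algorithm receives $\vy$, $\widehat\vy$, the loss, and an oracle $\vw\mapsto\mJ\vw$. It may be randomized, and the vectors of each round may depend in any way on the results of earlier rounds.

Define the margins $\theta_j(q)=J_{jj}-\tau_j(q)$ and the weights $\omega_{ij}=1+n^2J_{ij}^4\,\ind\{j\neq i\}$. For $\kappa\geq1$, we call an instance \emph{$\kappa$-regular} if the thresholds are $\kappa$-Lipschitz and
\begin{equation}
\frac1n\sum_{j=1}^n\omega_{ij}\,\ind\{|\theta_j(q)|\leq h\}\leq\kappa h
\qquad\text{for all } i\in[n],\ q\in\setQ,\ h\geq n^{-1/2}.
\tag{R1}\label{eq:R1}
\end{equation}
For the quantile task we also require that $F$ is not flat at $q^*$:
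\begin{equation}
|F(q)-(1-\alpha)|\geq|q-q^*|/\kappa
\qquad\text{for all } q\in\setQ \text{ with } |q-q^*|\geq\kappa n^{-1/2}.
\tag{R2}\label{eq:R2}
\end{equation}
With unit weights, \eqref{eq:R1} says that the margins have a bounded density. The weights add an incoherence requirement: entries that link a point to points near the threshold have typical size $O(n^{-1/2})$. Appendix~\ref{sec:ridge} verifies both conditions for ridge regression, including the Gaussian case of the elliptical model of \citet{nobel2024}.

\section{Sequential approximate leave-one-out}
\label{sec:upper}

The cost of accuracy $\eps$ in $k$ rounds is governed by
\begin{equation}
M_k(\eps)=\frac{1}{n\eps^2}\left(\int_\eps^1h^{-\gamma_k}\,\frac{\mathrm{d}h}{h}\right)^2,
\qquad
\gamma_k=\frac{1}{2^{k+1}-2}.
\label{eq:M}
\end{equation}
For fixed $k$, this is of order $\eps^{-2-2\gamma_k}/n$. As $k$ grows, it decreases to $M_\infty(\eps)=\log^2(1/\eps)/(n\eps^2)$.

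\begin{theorem}
\label{thm:upper}
Let $n^{-1/2}\leq\eps\leq1/4$ and $1\leq k\leq\log_2\log_2(1/\eps)$. For either task, Algorithm~\ref{alg:seqalo} uses $k$ rounds and at most $CM_k(\eps)+3k(k+1)$ products. On every $\kappa$-regular instance, its error is at most $C\eps$ with probability at least $0.9$. The constant $C$ depends only on $\kappa$, which the algorithm does not need to know.
\end{theorem}

\begin{proof}[Proof sketch]
Giving coordinate $i$ an amplitude $a_i$ in the probe divides its noise by $a_i$, and adds about $a_i^2/n$ to the noise variance of every other coordinate. Thus $m$ products provide a total precision $\sum_ia_i^2$ of order $nm$. Once the margins are known to resolution $\sigma$, only a fraction $\sigma$ of the points remain undecided. An average precision $b$ per point then resolves those points to $\sqrt{\sigma/b}$. Iterating $k$ times reaches resolution $h$ at an average cost $b=h^{-1-2\gamma_k}$. The classifications at resolutions $h$ and $2h$ differ on a fraction $h$ of the points, so their difference can be estimated on a subsample. Optimizing the subsample sizes gives \eqref{eq:M}. The full proof is in Appendix~\ref{sec:proof}.
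\end{proof}

The restriction on $k$ loses nothing. At $k=\lfloor\log_2\log_2(1/\eps)\rfloor$ we have $\eps^{-\gamma_k}\leq4$, and so $M_k(\eps)\leq16M_\infty(\eps)$. We now describe the three parts of the algorithm.

\subsection{Allocating precision: Zooming in on the threshold}

A \emph{measurement} with amplitudes $a_1,\dots,a_n\geq0$ and size $m$ is the following variant of the estimator of \citet{bekas2007}. Draw independent $U_i\sim\mathrm{Uniform}[1,2]$ and independent random signs $z_i^{\,j}$, and for every $i$ with $a_i>0$ compute
\begin{equation}
\mu_i=\frac1m\sum_{j=1}^m\frac{(\mJ\vw^j)_i}{w_i^{\,j}},
\qquad\text{where}\quad w_i^{\,j}=\frac{a_iz_i^{\,j}}{U_i}.
\label{eq:measure}
\end{equation}

The procedure \textsc{Zoom} runs for $s$ rounds. A point with budget $b\geq1$ has target resolutions
\begin{equation}
\sigma_t(b)=2^{s-t}\,b^{-(1-2^{-t})},\quad 0\leq t\leq s,
\qquad\text{which satisfy}\qquad
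\frac{\sigma_{t-1}(b)}{\sigma_t(b)^2}=2^{t-s+1}b.
\label{eq:schedule}
\end{equation}
A point with budget zero is not probed. In round $t$, a point receives amplitude about $1/\sigma_t$ if it appeared to lie within $\sigma_{t-1}$ of the threshold, and less otherwise.

The danger in this rule is feedback. Noise can make a distant point appear close, its amplitude then grows, and this adds noise to the other points in the next round. We prevent this by taking three measurements and using the largest apparent margin. Because of the factors $U_i$, all three are unlikely to be much smaller than the true margin, whatever the noise level.

\subsection{Allocating precision: Subsampling the fine resolutions}

The procedure \textsc{Curve}, with $s$ rounds and accuracy $\eps$, uses the levels $l=0,\dots,L=\lfloor\log_2(1/\eps)\rfloor$. Set
\begin{equation}
h_l=2^{L-l}\eps,\qquad
B_l=h_l^{-1-2\gamma_s},\qquad
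G=\sum_{l=0}^Lh_l^{-\gamma_s},\qquad
p_l=\frac14\min\Bigl\{h_l^{1/2},\ \frac{G\,h_l^{1+\gamma_s}}{n\eps^2}\Bigr\}.
\label{eq:levels}
\end{equation}
Then $\sigma_s(B_l)=h_l$ and $\sum_lp_l<1$. Independently, point $i$ receives the label $g_i=l$ with probability $p_l$, and no label with the remaining probability.

A point with label $l$ is classified at level $l$ and, if $l\geq1$, also at level $l-1$. One run of \textsc{Zoom} serves all the even levels, and a second run serves all the odd levels. In each run, a point has budget $B_l$ if it is classified at level $l$ there, and budget zero otherwise. Let $Y_i^l(q)=\ind\{\mu_i\leq\tau_i(q)\}$ be the classification at level $l$, and let $Y_i^{-1}=0$. The estimate is
\begin{equation}
\widehat F(q)=\sum_{l=0}^L\frac{1}{np_l}\sum_{i\colon g_i=l}\bigl(Y_i^l(q)-Y_i^{l-1}(q)\bigr).
\label{eq:Fhat}
\end{equation}

\subsection{Allocating precision: Finding the threshold}

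For the counting task we call \textsc{Curve} once, centered at the given $q$ in every round. For the quantile task the center must be learned along the way. We run $k$ independent copies of \textsc{Curve} side by side. Copy $s$ ends after round $s$, and its quantile $\hat q_s$ becomes the center used by the remaining copies in round $s+1$.

To extract a quantile from $\widehat F$, which need not be monotone, \textsc{Bisect} starts from $\setQ$. It keeps the closed left half of the current interval if $\widehat F\geq1-\alpha$ at the midpoint, and the closed right half otherwise. It returns the midpoint once the length is at most the requested accuracy. This step uses no products.

\begin{algorithm}[t]
\caption{Sequential ALO for counts and quantiles}
\label{alg:seqalo}
\begin{algorithmic}[1]
\Procedure{Zoom}{$s$, i.i.d.\ budgets $b_1,\dots,b_n$, centers $q_1,\dots,q_{s-1}$}
\State $x_i\gets1$ for all $i$.
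\For{$t=1,\dots,s$}\Comment{One round per iteration.}
\State $a_i\gets\sigma_t(b_i)^{-1}x_i^{-2/3}$ if $b_i>0$, and $a_i\gets0$ otherwise.
\State Take independent measurements $\vmu^{(1)},\vmu^{(2)},\vmu^{(3)}$ of size $m_t=\lceil2^{t-s}\,\E b_1\rceil$.
\State If $t<s$ and $b_i>0$, set $x_i\gets1+\max_c|\mu_i^{(c)}-\tau_i(q_t)|/\sigma_t(b_i)$.
\EndFor
\State \textbf{return} $\vmu^{(1)}$.
\EndProcedure
\Procedure{Curve}{$s$, $\eps$, centers $q_1,\dots,q_{s-1}$}
\State Draw the labels $g_i$ according to \eqref{eq:levels}.
\State Run \textsc{Zoom} for the even levels and for the odd levels, in parallel.
\State \textbf{return} the function $\widehat F$ in \eqref{eq:Fhat}.
\EndProcedure
\Procedure{SeqALO}{$k$, $\eps$}
\State For the counting task, \textbf{return} the value at $q$ of \textsc{Curve}$(k,\eps,q,\dots,q)$.
\For{$s=1,\dots,k$ in parallel}\Comment{Quantile task.}
\State $\eps_s\gets\eps^{(1-2^{-s})/(1-2^{-k})}$.
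\State $\widehat F_s\gets\textsc{Curve}(s,\eps_s,\hat q_1,\dots,\hat q_{s-1})$.\Comment{$\hat q_t$ is not needed until round $t$ has ended.}
\State $\hat q_s\gets\textsc{Bisect}(\widehat F_s,\eps_s)$.
\EndFor
\State \textbf{return} $\hat q_k$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Limits of Jacobian--vector products}
\label{sec:lower}

SeqALO uses the oracle in a narrow way. Other algorithms might apply $\mJ$ to earlier outputs, as Krylov methods do, or deconvolve the noise. None of them can improve on \eqref{eq:M}. In this section, constants depend only on $\alpha$ unless we say otherwise.

\begin{theorem}
\label{thm:lower}
There are constants $\kappa_0$ and $C$ such that the following holds for all $k\geq1$ and $n^{-1/2}\leq\eps\leq1/C$. Suppose that an algorithm for either task uses at most $m\geq1$ products in $k$ rounds, and has error at most $\eps$ with probability at least $0.9$ on every $\kappa_0$-regular instance. Then
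\[
m\geq M_k(\eps)/C.
\]
It is enough that the guarantee holds for ridge regression or, in the counting task, for logistic ridge regression.
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} give Table~\ref{tab:rates}. They also show that $O(\log^2n)$ products suffice for error $O(n^{-1/2})$ if and only if $k\geq\log_2\log n-O(1)$. Indeed, $M_k/M_\infty=((e^x-1)/x)^2$ for $x=\gamma_k\log(1/\eps)$.

We first bound the information in a simpler experiment. Let $d_1,\dots,d_n$ be i.i.d.\ with density $\pi$. In each of $k$ rounds, a \emph{sensing strategy} chooses finitely many pairs $(i,v)\in[n]\times\mathbb{R}$ and observes $vd_i+\zeta$ for each, with independent $\zeta\sim\normal(0,1)$. Its choices may depend on earlier rounds and on a random seed. Its \emph{total precision} is the sum of all the $v^2$.

Let $\pi_0$ be the uniform density on $[-(1-\alpha)/4,\,\alpha/4]$, whose $(1-\alpha)$-quantile is zero. Put $\bar h=\min\{\alpha,1-\alpha\}/4$ and $\setH=\{\bar h,\bar h/2,\bar h/4,\dots\}$. Fix a smooth odd function $\psi$, supported in $[-1,1]$, with $|\psi|\leq1$ and $\int_0^1\psi\geq1/2$.

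\begin{lemma}
\label{lem:info}
Fix a $k$-round strategy with total precision at most $N$, where $N\geq n$. Let $0<2\delta\leq\underline h\leq\bar h$ and $\setH'=\{h\in\setH\colon h\geq\underline h\}$. There are $\delta_h\geq0$ with $\sum_{h\in\setH'}\delta_h=\delta$ such that, for the density
\begin{equation}
\pi_1=\pi_0(1+f),\qquad f(x)=\sum_{h\in\setH'}\frac{\delta_h}{h}\,\psi(x/h),
\label{eq:alt}
\end{equation}
the laws $P_0,P_1$ of the seed and the observations under $\pi_0,\pi_1$ satisfy
\[
\mathrm{KL}(P_0\,\|\,P_1)\leq C\delta^2N\Bigl(\sum_{h\in\setH'}h^{-\gamma_k}\Bigr)^{-2}.
\]
\end{lemma}

\begin{proof}
All expectations are under $\pi_0$. Let $\setF_t$ be generated by the seed and the first $t$ rounds. Let $\lambda_{i,t}$ be the precision spent on $d_i$ in those rounds, which is $\setF_{t-1}$-measurable. Given $\setF_t$, the $d_i$ are independent, and $d_i$ has density proportional to $\pi_0(x)\exp(\eta_{i,t}x-\lambda_{i,t}x^2/2)$ for some $\eta_{i,t}$.

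Let $H_{i,t}$ be the largest $h\in\setH$ with $\lambda_{i,t}h^2\leq1$. It is $\setF_{t-1}$-measurable, and $H_{i,t}^{-2}\leq\bar h^{-2}+4\lambda_{i,t}$. Hence
\begin{equation}
\sum_iH_{i,t}^{-2}\leq N':=(\bar h^{-2}+4)N.
\label{eq:budget}
\end{equation}
For $h\in\setH$, define
\[
u_{i,t}(h)=\frac{\Pr(|d_i|\leq h\mid\setF_t)}{h},\qquad
u_{i,t}^*=\sup_{h\in\setH}u_{i,t}(h),\qquad
o_{i,t}(h)=\frac{\E[\psi(d_i/h)\mid\setF_t]}{h}.
\]
Each $u_{i,t}(h)$ is a martingale in $t$, and $|o_{i,t}(h)|\leq u_{i,t}(h)\leq1/h$. Therefore, for $p\geq1$,
\begin{equation}
\E[u_{i,t}(h)^p\mid\setF_{t-1}]\leq h^{1-p}\,u_{i,t-1}^*.
\label{eq:martingale}
\end{equation}
Dropping the indices and writing $\rho$ for the posterior density at zero, we have
\[
u(h)=2\rho\int_0^1\cosh(\eta hx)e^{-\lambda h^2x^2/2}\,\mathrm{d}x,\qquad
o(h)=2\rho\int_0^1\psi(x)\sinh(\eta hx)e^{-\lambda h^2x^2/2}\,\mathrm{d}x.
\]
For $h\leq H$ the exponential factor lies in $[1/2,1]$. Also $\cosh(\eta hx)\leq\cosh(\eta Hx)$ and, by convexity, $|\sinh(\eta hx)|\leq(h/H)\cosh(\eta Hx)$. It follows that
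\begin{equation}
u(h)\leq2u(H)\quad\text{and}\quad|o(h)|\leq2(h/H)\,u(H)\qquad\text{for }h\leq H.
\label{eq:blur}
\end{equation}

Next we limit how well a strategy can aim. Let $\varrho_t=2+2\gamma_t=(2^{t+1}-1)/(2^t-1)$. Then $2<\varrho_t\leq\varrho_1=3$ and $1/\varrho_t+(\varrho_{t+1}-1)/2=1$. We claim that
\begin{equation}
\Phi_t:=\sum_i\E\bigl[u_{i,t-1}^*H_{i,t}^{1-\varrho_t}\bigr]\leq16N'\qquad\text{for }1\leq t\leq k.
\label{eq:potential}
\end{equation}
For $t=1$ this follows from $u_{i,0}^*=8$ and \eqref{eq:budget}. By \eqref{eq:blur} and \eqref{eq:martingale},
\[
\E[(u_{i,t}^*)^{\varrho_t}\mid\setF_{t-1}]
\leq8\sum_{h\in\setH,\,h\geq H_{i,t}}h^{1-\varrho_t}u_{i,t-1}^*
\leq16\,u_{i,t-1}^*H_{i,t}^{1-\varrho_t}.
\]
If \eqref{eq:potential} holds at $t$, then H\"older's inequality and \eqref{eq:budget} give
\[
\Phi_{t+1}\leq(16\Phi_t)^{1/\varrho_t}(N')^{1-1/\varrho_t}\leq256^{1/\varrho_t}N'\leq16N',
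\]
which proves the claim.

Now write $H_i=H_{i,k}$ and $o_i=o_{i,k}$, and set
\[
w_i(h)=\max\{h/H_i,\,H_i/h\}^{1/2},\qquad I_h=\sum_i\E[w_i(h)\,o_i(h)^2].
\]
By \eqref{eq:martingale} and \eqref{eq:blur}, $\E[o_i(h)^2\mid\setF_{k-1}]$ is at most $u_{i,k-1}^*/h$ for $h\geq H_i$, and at most $4h^2u_{i,k-1}^*/H_i^3$ for $h<H_i$. Since $0<2\gamma_k\leq1$,
\begin{equation}
\sum_{h\in\setH}h^{-2\gamma_k}I_h
\leq\Phi_k\Bigl(\sum_{j\geq0}2^{-j(1/2+2\gamma_k)}+4\sum_{j\geq1}2^{-j(3/2-2\gamma_k)}\Bigr)
\leq14\,\Phi_k.
\label{eq:scales}
\end{equation}

Any $f$ of the form \eqref{eq:alt} has $|f|\leq1/2$ and $\E f(d_i)=0$. By posterior independence, the likelihood ratio $\mathrm{d}P_1/\mathrm{d}P_0$ equals $\prod_i(1+\bar f_i)$, where $\bar f_i=\E[f(d_i)\mid\setF_k]=\sum_h\delta_ho_i(h)$. We use $-\log(1+x)\leq-x+x^2$ for $|x|\leq1/2$, and then Cauchy--Schwarz with $\sum_h1/w_i(h)\leq6$, to get
\[
\mathrm{KL}(P_0\,\|\,P_1)\leq\sum_i\E\bar f_i^{\,2}\leq6\sum_{h\in\setH'}\delta_h^2I_h.
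\]
The numbers $I_h$ do not depend on $f$. If one with $h\in\setH'$ vanishes, put all of $\delta$ on that scale. Otherwise take $\delta_h$ proportional to $1/I_h$. Another use of Cauchy--Schwarz gives
\[
\sum_{h\in\setH'}\delta_h^2I_h=\frac{\delta^2}{\sum_{h\in\setH'}1/I_h}
\leq\delta^2\,\frac{\sum_{h\in\setH'}h^{-2\gamma_k}I_h}{\bigl(\sum_{h\in\setH'}h^{-\gamma_k}\bigr)^2},
\]
and the lemma follows from \eqref{eq:scales} and \eqref{eq:potential}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Taking $C$ large makes $\eps$ as small, and $n$ as large, as we need. Let $\delta=C_1\eps$ for a constant $C_1$ chosen below. Let $\pi$ be $\pi_0$ or any density \eqref{eq:alt} with $\underline h=2\delta$, so that $2\leq\pi\leq6$ on its support.

\emph{The instance.} Let $\mD=\mathrm{diag}(d_i)$ with $d_i$ i.i.d.\ from $\pi$. Let $\mW$ be an independent symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $1/(400n)$ off the diagonal and twice that on it. Set
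\begin{equation}
\mB=\mD+\mW,\qquad\mP=\mI-\vone\vone^\top/n,\qquad\mJ=\tfrac12\mI+\mP\mB\mP,\qquad\vy=\vone.
\label{eq:hard}
\end{equation}
With probability tending to one, $\|\mW\|\leq1/8$ and hence $\frac18\mI\preceq\mJ\preceq\frac78\mI$. Then $\mJ$ is the Jacobian for the loss $\frac12(y-z)^2$, the penalty $\frac12\|\vbeta\|_2^2$ and the design $\mX=(\mJ(\mI-\mJ)^{-1})^{1/2}$. The fitted values $\widehat\vy=\frac12\vone$ carry no information. We take $\setQ=[1/(1+\bar h),\,1/(1-\bar h)]$, on which $\tau_i(q)=1-1/(2q)$.

For the logistic loss, let $z$ solve $z=1+e^{-z}$, that is, $z=|\ell'(1,z)|/\ell''(1,z)$. Divide the design above by $\ell''(1,z)^{1/2}$. Then $\widehat\vbeta=|\ell'(1,z)|\,\mX^\top\vone$ has fitted values $z\vone$ and satisfies the optimality condition. The Jacobian is again $\mJ$, and all thresholds equal $1/2$. This is the same counting task as the one for ridge regression at $q=1$.

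\emph{Regularity.} With probability tending to one, $\|\mB\vone\|_\infty\leq\sqrt{\log n}$, so the entries of $\mP\mB\mP$ are within $3\sqrt{\log n}/n$ of those of $\mB$. The $B_{jj}$ are i.i.d., have density at most $6$, and are independent of the off-diagonal entries. The variables $1+n^2W_{ij}^4$ have bounded mean and, with probability tending to one, are all at most $\log^2n$. Apply Bernstein's inequality to their truncated sums, for each row and each cell of a grid of mesh $n^{-1/2}$ for the $B_{jj}$. A union bound gives \eqref{eq:R1} for a fixed $\kappa_0$, with probability tending to one.

Let $\Pi$ be the distribution function of $\pi$. That of $B_{jj}$ differs from it by at most $6\,\E|W_{jj}|$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $0.995$,
\[
\sup_{q\in\setQ}\bigl|F(q)-\Pi\bigl(\tfrac12-\tfrac1{2q}\bigr)\bigr|\leq C_2n^{-1/2}.
\]
Under $\pi_0$ we have $\Pi(0)=1-\alpha$. Under \eqref{eq:alt}, $\Pi(0)$ is smaller by an amount in $[2\delta,4\delta]$, so the $(1-\alpha)$-quantile moves from $0$ into $[\delta/3,2\delta]$. As $\Pi$ has slope at least $2$ on $[-\bar h,\bar h]$, condition \eqref{eq:R2} follows for a fixed $\kappa_0$.

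Thus, with probability at least $0.99$, the instance is $\kappa_0$-regular, and both $F(1)$ and $q^*$ are within $C_3n^{-1/2}$ of values determined by $\pi$. For either task, the values for $\pi_0$ and for \eqref{eq:alt} differ by at least $2\delta/3$. The constant $C_3$ does not depend on $C_1$, and we choose $C_1>3(1+C_3)$. The algorithm then yields a test between the two densities with both error probabilities at most $0.11$. By Pinsker's inequality, the two laws of its output have Kullback--Leibler divergence at least $1$.

\emph{Reduction to sensing.} A product with $\mJ$ can be computed from one product with $\mB$. By Gram--Schmidt we may assume that the vectors $\vw_1,\vw_2,\dots$ submitted to $\mB$ are orthonormal, without changing the rounds. Let $\mP_j$ project onto the orthogonal complement of $\vw_1,\dots,\vw_{j-1}$. By symmetry of $\mB$, the vector $(\mI-\mP_j)\mB\vw_j$ is determined by the earlier answers.

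Given $\mD$ and those answers, $\mP_j\mW\mP_j$ has the law it would have for a fixed $\mP_j$. This follows by induction on $j$, because $\mW$ is orthogonally invariant and its first row is independent of the remaining block. Consequently
\[
\mP_j\mB\vw_j\sim\normal\Bigl(\mP_j\mD\vw_j,\ \frac{\mP_j+\vw_j\vw_j^\top}{400n}\Bigr)
\]
given $\mD$ and the past. We can simulate this vector from the observation $20\sqrt n\,\mD\vw_j+\boldsymbol\zeta_j$, where $\boldsymbol\zeta_j\sim\normal(0,\mI)$, by rescaling, applying $\mP_j$, and adding independent noise along $\vw_j$.

These observations form a $k$-round sensing strategy with total precision at most $400nm$, and the strategy does not depend on $\pi$. For the density $\pi_1$ that Lemma~\ref{lem:info} assigns to it, data processing gives
\[
1\leq C\delta^2nm\Bigl(\sum_{h\in\setH'}h^{-\gamma_k}\Bigr)^{-2}.
\]
The set $\setH'$ omits only a bounded number of the dyadic scales in $[\eps,1]$, and $\gamma_k\leq1/2$. The sum is therefore at least a constant times the integral in \eqref{eq:M}, uniformly in $k$.
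\end{proof}

Extrapolation exploits smoothness, so one might hope that a smooth residual distribution restores a constant cost. No finite amount of smoothness does.

\begin{corollary}
\label{cor:smooth}
Fix an integer $\nu\geq1$. There is $C=C(\alpha,\nu)$ with the following property for $n^{-1/2}\leq\eps\leq1/C$. Consider the densities on the support of $\pi_0$ that take values in $[2,6]$ and whose first $\nu$ derivatives there are bounded by $C$. Suppose that, for each of them, an algorithm with $m\geq1$ products in $k$ rounds has error at most $\eps$ with probability $0.9$ on the random instance \eqref{eq:hard}. Then
\[
m\geq\frac{1}{Cn\eps^2}\left(\int_{\eps^{1/(\nu+1)}}^1h^{-\gamma_k}\,\frac{\mathrm{d}h}{h}\right)^2.
\]
For $\eps$ of order $n^{-1/2}$, this is $\Omega(n^{\gamma_k/(\nu+1)})$ for fixed $k$, and $\Omega(\log^2n)$ uniformly in $k$.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:lower} with $\underline h=\delta^{1/(\nu+1)}$. For $j\leq\nu$, the function in \eqref{eq:alt} then satisfies $\|f^{(j)}\|_\infty\leq\delta\,\underline h^{-j-1}\|\psi^{(j)}\|_\infty\leq\|\psi^{(j)}\|_\infty$.
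\end{proof}

The lemma also applies directly to nested simulation.

\begin{corollary}
\label{cor:nested}
Let scenarios $d_1,d_2,\dots$ be i.i.d.\ and observable only through samples $d_i+\normal(0,1)$. Suppose that a method with at most $N$ samples in $k$ batches estimates $\Pr(d_1\leq0)$ to within $\eps$ with probability $0.9$, for every scenario density bounded by $6$. For sufficiently small $\eps$ and a universal $c>0$,
\[
N\geq c\,\eps^{-2}\left(\int_\eps^1h^{-\gamma_k}\,\frac{\mathrm{d}h}{h}\right)^2\geq c\,\eps^{-2}\log^2(1/\eps).
\]
\end{corollary}

\begin{proof}
At most $N$ scenarios are sampled. Apply Lemma~\ref{lem:info} with $n=N$, $\alpha=1/2$, $\delta=2\eps$ and $\underline h=2\delta$. The two targets differ by at least $4\eps$, so the divergence is at least $1$ by Pinsker's inequality.
\end{proof}

By Markov's inequality the same order is needed for expected cost and root mean squared error, which is the form of the upper bound of \citet{giles2019}.

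\subsection{Coherent Jacobians}

Zooming works because removing the distant points from a probe reduces the noise on the close ones. This fails when the close points interact mostly with each other, which is what the weights in \eqref{eq:R1} exclude.

\begin{proposition}
\label{prop:coherent}
Suppose that \eqref{eq:R1} is assumed only with $\omega_{ij}=1$, for a sufficiently large constant $\kappa$. For $n^{-1/2}\leq\eps\leq n^{-1/3}/C$, counting to error $\eps$ with probability $0.9$ then requires at least $1/(Cn^{2/3}\eps^2)$ products, in any number of rounds. At $\eps=n^{-1/2}$ this is of order $n^{1/3}$.
\end{proposition}

\begin{proof}
Let $n'=\lceil n^{2/3}\rceil$ and $\setQ=\{1\}$. In \eqref{eq:hard}, take $\mB$ block diagonal with blocks $a\mI+\mW'$ and $\frac14\mI$. Here $\mW'$ is defined like $\mW$ in dimension $n'$, and $a\in\{0,C_1\eps\}$.

The diagonal entries of the first block are i.i.d.\ $\normal(a,1/(200n'))$. The number within $h$ of zero is binomial with mean $O(nh)$, so the unweighted condition holds with probability tending to one, by Chernoff bounds at dyadic $h$. Since $a\sqrt{n'}$ is bounded, the change in $a$ moves $\E F(1)$ by order $a(n')^{3/2}/n$, that is, by order $C_1\eps$. The fluctuations of $F(1)$ are $O_P(n^{-1/2})$. For large $C_1$ the algorithm thus distinguishes the two values of $a$. The reduction to sensing, applied to the first block, bounds the divergence by $200\,n'(C_1\eps)^2m$.
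\end{proof}

\section{Discussion}

We have determined how many Jacobian--vector products are needed to compute an ALO error rate or a jackknife interval, as a function of the accuracy and the number of rounds. Most of the gain comes early: one look at intermediate results reduces the cost of error $O(n^{-1/2})$ from $n^{1/2}$ to $n^{1/6}$. A constant number of products never suffices for that accuracy.

These results concern orders of growth. We have not optimized the constants or run experiments, and we do not claim that SeqALO is faster than RandALO at any given $n$. We also assume exact products, and the unequal amplitudes may call for tighter tolerances in an iterative solver. The lower bound covers algorithms that treat the Jacobian as a black box. One that reads the design can do better on special models, for example when row norms predict the diagonal.

Several questions remain. Theorem~\ref{thm:upper} applies to any regular instance, but we have verified regularity for noisy data only when the Jacobian does not depend on the labels, which leaves out the lasso and logistic regression. We also do not know the sharp cost without incoherence, or for accuracies below $n^{-1/2}$, where it becomes worthwhile to spend a whole product on a single point.

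\appendix

\section{Regularity of ridge regression}
\label{sec:ridge}

We use the following consequence of Theorem~1 of \citet{chen2015}. If a Gaussian vector $\mathbf{e}$ has covariance $\mathbf{T}\preceq p\,\mathrm{diag}(\mathbf{T})$, then for nonnegative measurable functions $f_j$,
\begin{equation}
\E\prod_jf_j(e_j)\leq\prod_j\bigl(\E f_j(e_j)^p\bigr)^{1/p}.
\label{eq:cdp}
\end{equation}

\begin{proposition}
\label{prop:ridge}
Let $\widehat\vy=\mJ\vy$ for a fixed symmetric $0\preceq\mJ\preceq\mI$, and let $\vy\sim\normal(\mathbf{f},\mI)$. Suppose that $\|\mathbf{f}\|_2^2\leq Kn$ and that, for all $i$,
\begin{equation}
J_{ii}\leq1-1/K,\qquad\frac1n\sum_{j\neq i}|\sqrt n\,J_{ij}|^{10}\leq K.
\label{eq:design}
\end{equation}
For every $\eta>0$ there are $\kappa$ and $\setQ$, depending only on $(K,\alpha,\eta)$, such that for large $n$ the instance with thresholds \eqref{eq:tau} is $\kappa$-regular with probability at least $1-\eta$.
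\end{proposition}

\begin{proof}
The residual $\mathbf{e}=(\mI-\mJ)\vy$ has covariance $(\mI-\mJ)^2\preceq\mI$, with diagonal entries at least $K^{-2}$. So \eqref{eq:cdp} holds with $p=K^2$.

Let $\bar F=\E F$. Bounding the Gaussian densities gives $\bar F(q)\leq q$, and Markov's inequality gives $1-\bar F(q)\leq K^2(K+1)/q^2$. We can therefore fix $\setQ\subset(0,\infty)$ containing a neighborhood of fixed size of the solution $\bar q$ of $\bar F(\bar q)=1-\alpha$. At least half of the $e_j$ have $|\E e_j|\leq\sqrt{2K}$, so $\bar F'\geq c>0$ on $\setQ$.

For \eqref{eq:R1}, let $S=\sum_j\omega_{ij}\ind\{|\theta_j(q)|\leq h\}$. Each event has probability $O(h)$. By \eqref{eq:design}, $\sum_j\omega_{ij}=O(n)$ and $\omega_{ij}\leq\bar\omega:=1+(Kn)^{2/5}$. Thus $\E S=O(nh)$. For $\lambda=1/(K^2\bar\omega)$, inequality \eqref{eq:cdp} and the bound $e^x-1\leq2x$ on $[0,1]$ give $\E e^{\lambda S}\leq e^{2\lambda\E S}$. Hence
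\[
\Pr(S\geq2\E S+nh)\leq e^{-\lambda nh}\leq\exp(-c'n^{1/10}).
\]
Take a union bound over $i$, dyadic $h$, and a grid of $q$ with mesh $n^{-1/2}$. The Lipschitz property of the thresholds extends the bound to all $q$.

For \eqref{eq:R2}, inequality \eqref{eq:cdp} and Hoeffding's lemma give $\mathrm{Var}\,F(q)\leq K^2/(4n)$. By Chebyshev's inequality, with probability $1-O(x^{-2})$ we have $|F(q)-\bar F(q)|\leq c|q-\bar q|/2$ at all points $q=\bar q\pm2^jx/\sqrt n$ of $\setQ$, $j\geq0$. Since $F$ is monotone, whenever $|q-\bar q|\geq x/\sqrt n$ the difference $F(q)-(1-\alpha)$ then has the sign of $q-\bar q$ and magnitude at least $c|q-\bar q|/4$. It follows that $|q^*-\bar q|\leq x/\sqrt n$, and \eqref{eq:R2} holds for a suitable $\kappa$.
\end{proof}

Condition \eqref{eq:design} holds with probability tending to one in the model of \citet[Theorem~1]{nobel2024} with Gaussian entries. After a linear change of the features, $\mJ=\mX(\mX^\top\mX+n\mI)^{-1}\mX^\top$, and the rows are independent centered Gaussian vectors with bounded covariance in dimension $O(n)$. The Woodbury identity gives $1/(1-J_{ii})\leq1+\|\vx_i\|_2^2/n$, which yields the first condition. It also shows that the off-diagonal part of row $i$ is $(1-J_{ii})\mathbf{A}\vx_i$, where $\mathbf{A}=\mX_{-i}(\mX_{-i}^\top\mX_{-i}+n\mI)^{-1}$ is independent of $\vx_i$ and has norm at most $n^{-1/2}$. Given $\mathbf{A}$, the norm $\|\mathbf{A}\vx_i\|_{10}$ has mean $O(n^{-2/5})$ and is $n^{-1/2}$-Lipschitz in $\vx_i$. Gaussian concentration and a union bound over $i$ yield the second condition.

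\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:proof}

The instance is fixed and $\kappa$-regular, and $C$ depends only on $\kappa$. Summing \eqref{eq:R1} over dyadic ranges of $|\theta_j(q)|$ gives
\begin{equation}
\frac1n\sum_j\omega_{ij}\bigl(1+|\theta_j(q)|/h\bigr)^{-4/3}\leq Ch
\qquad\text{for all }i,\ q\in\setQ,\ h\geq n^{-1/2}.
\label{eq:shells}
\end{equation}
Since $|\theta_j|\leq2$, we also have $\frac1n\sum_j\omega_{ij}\leq2\kappa$. In the three lemmas below, the centers $q_1,\dots,q_{s-1}\in\setQ$ are deterministic, and a maximum over an empty set is zero.

\begin{lemma}
\label{lem:zoom}
Run \textsc{Zoom} with i.i.d.\ budgets taking finitely many values, where each nonzero value $b$ satisfies $b\geq1$ and $\sigma_s(b)\geq n^{-1/2}$. For any such $b$, any $q\in\setQ$ and any $\Lambda\geq1+\max_{t<s}|q_t-q|/\sigma_t(b)$, the output satisfies
\[
\frac1n\sum_i\Pr\bigl(|\mu_i-J_{ii}|\geq|\theta_i(q)|\ \big|\ b_i=b\bigr)\leq C\sigma_s(b)\Lambda^{2/3}.
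\]
\end{lemma}

\begin{proof}
Let $a_{i,t}$ and $x_{i,t}$ be the values assigned in round $t$, with $x_{i,0}=1$. By \eqref{eq:measure}, each measurement of round $t$ has the form
\begin{equation}
\mu_i=J_{ii}+\frac{U_i\,\xi_i}{a_{i,t}},\qquad
\xi_i=\frac1{m_t}\sum_{v=1}^{m_t}\sum_{j\neq i}J_{ij}\frac{a_{j,t}}{U_j}z_j^vz_i^v,
\label{eq:noise}
\end{equation}
and $U_i$ is independent of $(\xi_i,a_{i,t})$.

We first bound the amplitudes without using any bound on the noise. Let $\theta=\theta_i(q_t)\neq0$ and $0<u\leq1/2$. The event $|\mu_i-\tau_i(q_t)|\leq u|\theta|$ forces $U_i\in[(1-u)A,(1+u)A]$, where $A=a_{i,t}|\theta|/|\xi_i|$. This interval meets $[1,2]$ only if $A\leq4$. The event therefore has probability at most $8u$, given the budgets $\mathbf{b}$ and the earlier rounds.

The three measurements are conditionally independent. Hence $\Delta=\min\{1,\max_c|\mu_i^{(c)}-\tau_i(q_t)|/|\theta|\}$ satisfies $\Pr(\Delta\leq u\mid\mathbf{b})\leq(8u)^3$, and so $\E[\Delta^{-8/3}\mid\mathbf{b}]\leq C$. As $x_{i,t}\geq\Delta(1+|\theta|/\sigma_t(b_i))$, we obtain for $t\geq2$
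\begin{equation}
\E[a_{i,t}^4\mid\mathbf{b}]\leq C\bar a_{i,t}^4,\qquad
\bar a_{i,t}^2:=\sigma_t(b_i)^{-2}\bigl(1+|\theta_i(q_{t-1})|/\sigma_{t-1}(b_i)\bigr)^{-4/3}.
\label{eq:amplitude}
\end{equation}
This is immediate when the margin is zero. It also holds for $t=1$ with $\bar a_{i,1}=a_{i,1}$, and for $b_i=0$ with $\bar a_{i,t}=0$.

Next we bound the noise. Each $\bar a_{j,t}$ is a function of $b_j$ alone, and $\bar a_{j,t}^2\leq n$. Apply \eqref{eq:shells} for each value of the budget and use \eqref{eq:schedule}, noting that $\sigma_0\geq1$ for the case $t=1$. This gives
\[
\frac1n\sum_j\omega_{ij}\,\E\bar a_{j,t}^2\leq C\,2^{t-s}\,\E b_1\leq Cm_t.
\]
The variable $V=m_t^{-1}\sum_{j\neq i}J_{ij}^2\bar a_{j,t}^2$ is a sum of independent terms and is independent of $b_i$. From $nJ_{ij}^2\leq\omega_{ij}$ and $n^2J_{ij}^4\leq\omega_{ij}$ we get
\[
\E V\leq C,\qquad\mathrm{Var}\,V\leq\frac{n}{m_t^2}\sum_{j\neq i}J_{ij}^4\,\E\bar a_{j,t}^2\leq C.
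\]
The fourth moment of a sum of independent signs, Minkowski's inequality and \eqref{eq:amplitude} give
\[
\E[\xi_i^4\mid\mathbf{b}]\leq3\,\E\Bigl[\Bigl(\frac1{m_t}\sum_{j\neq i}J_{ij}^2a_{j,t}^2\Bigr)^2\ \Big|\ \mathbf{b}\Bigr]\leq CV^2.
\]
Write $\xi_{i,t}^{(c)}$ for the noise in measurement $c$ of round $t$. Summing a geometric series, we conclude that
\[
Z=1+2\max_{t\leq s,\,c\leq3}2^{t-s}|\xi_{i,t}^{(c)}|\qquad\text{satisfies}\qquad\E[Z^4\mid b_i=b]\leq C.
\]

Finally we follow point $i$ through the rounds, on the event $b_i=b$. Let $X=|\theta_i(q)|/\sigma_s(b)$ and $T=X+\kappa\Lambda$. The thresholds are Lipschitz and $\sigma_t\geq\sigma_s$, so \eqref{eq:noise} gives
\[
x_{i,t}\leq T+2^{s-t}Z\,x_{i,t-1}^{2/3}\qquad\text{for }1\leq t<s.
\]
Put $R=2T+512Z^3$. We claim that $x_{i,t}\leq8^{s-t}R$. This holds at $t=0$. If it holds at $t-1$, then $x_{i,t}\leq T+4\cdot8^{s-t}R^{2/3}Z\leq8^{s-t}R$, because $T\leq R/2$ and $Z\leq R^{1/3}/8$.

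The output therefore satisfies $|\mu_i-J_{ii}|/\sigma_s(b)\leq Zx_{i,s-1}^{2/3}\leq4ZR^{2/3}$. If this error is at least $X$, then $X\leq C(X^{2/3}Z+\Lambda^{2/3}Z+Z^3)$, which implies $X\leq C\Lambda^{2/3}Z^3$. By Markov's inequality this has probability at most $C(1+X/\Lambda^{2/3})^{-4/3}$. Average over $i$ and apply \eqref{eq:shells} with $h=\sigma_s(b)\Lambda^{2/3}$.
\end{proof}

\begin{lemma}
\label{lem:curve}
Run \textsc{Curve} with $s$ rounds and accuracy $\eps\in[n^{-1/2},1/2]$. It uses at most $3G^2/(n\eps^2)+6s$ products. For every $q\in\setQ$,
\[
\E|\widehat F(q)-F(q)|\leq C\eps\,\Lambda(q)^{2/3},\qquad\Lambda(q):=1+\max_{t<s}\frac{|q_t-q|}{\sigma_t(B_L)}.
\]
\end{lemma}

\begin{proof}
A run of \textsc{Zoom} uses $3\sum_tm_t\leq6\,\E b_1+3s$ products. The mean budgets of the two runs add up to at most $2\sum_lp_lB_l\leq G^2/(2n\eps^2)$, which proves the first claim. From \eqref{eq:levels} and $\eps^2\geq1/n$, we also have
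\begin{equation}
\sum_l\frac{h_l}{np_l}\leq\frac4n\sum_lh_l^{1/2}+4\eps^2\leq18\eps^2.
\label{eq:variance}
\end{equation}

Fix $q$. Let $Y_i=\ind\{J_{ii}\leq\tau_i(q)\}$ and $S_i^l=\ind\{g_i=l\}/p_l$. Let $D_i^l=Y_i^l(q)-Y_i$ if point $i$ is classified at level $l$, and $D_i^l=0$ otherwise. Rearranging \eqref{eq:Fhat} gives
\begin{equation}
\widehat F(q)-F(q)=\frac1n\sum_iY_i(S_i^0-1)+\sum_{l<L}\frac1n\sum_iD_i^l(S_i^l-S_i^{l+1})+\frac1n\sum_iD_i^LS_i^L.
\label{eq:split}
\end{equation}
A wrong classification requires $|\mu_i-J_{ii}|\geq|\theta_i(q)|$, and $\sigma_t(B_l)\geq\sigma_t(B_L)$. So Lemma~\ref{lem:zoom} gives
\[
\frac1n\sum_i\Pr(D_i^l\neq0\mid i\text{ is classified at level }l)\leq Ch_l\Lambda(q)^{2/3}.
\]
In particular, the last term of \eqref{eq:split} has expected absolute value at most $C\eps\Lambda(q)^{2/3}$. The first term has mean zero and variance at most $1/(np_0)\leq36\eps^2$, since $h_0>1/2$.

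Split the middle term according to the parity of $l$. For the even part, condition on the budgets and all the probes of the even run. This fixes every $D_i^l$ with $l$ even. The labels remain independent, and a point at an even level $l<L$ has label $l$ or $l+1$ with probabilities proportional to $p_l$ and $p_{l+1}$. Thus $S_i^l-S_i^{l+1}$ has conditional mean zero and conditional variance $(1/p_l+1/p_{l+1})/(p_l+p_{l+1})$.

Each point contributes to at most one even level, and it is at level $l$ with probability $p_l+p_{l+1}$. By \eqref{eq:variance}, the even part has second moment at most
\[
\frac{C\Lambda(q)^{2/3}}{n}\sum_{l<L}h_l\Bigl(\frac1{p_l}+\frac1{p_{l+1}}\Bigr)\leq C\eps^2\Lambda(q)^{2/3}.
\]
Conditioning on the odd run gives the same bound for the odd part.
\end{proof}

\begin{lemma}
\label{lem:bisect}
In the setting of Lemma~\ref{lem:curve}, $\hat q=\textsc{Bisect}(\widehat F,\eps)$ satisfies $\E(|\hat q-q^*|/\eps)^{1/4}\leq C\Lambda(q^*)^{1/6}$.
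\end{lemma}

\begin{proof}
Let $x\geq\kappa$ and $\mathcal{I}=[q^*-x\eps,q^*+x\eps]$, and suppose that $|\hat q-q^*|>2x\eps$. The first retained interval of length at most $x\eps$ contains $\hat q$ and so misses $\mathcal{I}$. At some step, therefore, an interval $\mathcal{K}$ of length greater than $x\eps$ meets $\mathcal{I}$ while its retained half does not. The midpoint $q$ of $\mathcal{K}$ lies outside $\mathcal{I}$, and the step moves away from $q^*$. By \eqref{eq:R2} and the monotonicity of $F$,
\[
|\widehat F(q)-F(q)|\geq|q-q^*|/\kappa.
\]

The possible midpoints $q$ form a deterministic set. Each belongs to a dyadic subinterval $\mathcal{K}$ of $\setQ$ with $|q-q^*|\leq|\mathcal{K}|/2+x\eps<\frac32|\mathcal{K}|$. Those with $2^jx\eps<|q-q^*|\leq2^{j+1}x\eps$ are thus more than $2^jx\eps/3$ apart, so there are at most eight of them for each $j\geq0$.

Since $\sigma_t(B_L)\geq\eps$, we have $\Lambda(q)\leq\Lambda(q^*)+|q-q^*|/\eps$. Lemma~\ref{lem:curve} and Markov's inequality give
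\[
\Pr(|\hat q-q^*|>2x\eps)\leq C\sum_{j\geq0}\frac{(\Lambda(q^*)+2^jx)^{2/3}}{2^jx}\leq C\Bigl(\frac{\Lambda(q^*)^{2/3}}{x}+x^{-1/3}\Bigr).
\]
As a probability is at most one, the left side is also at most $C(\Lambda(q^*)^{2/3}/x)^{1/3}$. Integrating this tail proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the counting task, all centers equal $q$, so $\Lambda(q)=1$. The error bound follows from Lemma~\ref{lem:curve} and Markov's inequality.

For the quantile task, let $b_*=\eps^{-1/(1-2^{-k})}$, so that $\eps_s=b_*^{-(1-2^{-s})}\in[\eps,1/2]$ and $\eps_k=\eps$. In copy $s$ the largest budget is $B_L=b_*$, and $\sigma_t(B_L)=2^{s-t}\eps_t$. The centers of copy $s$ are functions of copies $1,\dots,s-1$ and are independent of its own randomness. We may therefore condition on them and apply Lemma~\ref{lem:bisect}. With $E_s=\E(|\hat q_s-q^*|/\eps_s)^{1/4}$, Jensen's inequality gives
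\[
E_s\leq C\bigl(\E\,\Lambda(q^*)^{1/4}\bigr)^{2/3}
\leq C\Bigl(1+\sum_{t<s}2^{(t-s)/4}E_t\Bigr)^{2/3}
\leq C\Bigl(1+\max_{t<s}E_t\Bigr)^{2/3}.
\]
Because the exponent is below one, induction bounds every $E_s$ by a constant that does not depend on $s$ or $k$. Markov's inequality applied to $E_k$ gives the error bound.

It remains to count products. In copy $s$ we have $G\leq\eps_s^{-\gamma_s}/(1-2^{-\gamma_s})\leq C2^s\eps_s^{-\gamma_s}$, and $\eps_s^{-2-2\gamma_s}=b_*^{2-2^{-s}}$ increases with $s$. By Lemma~\ref{lem:curve}, all the copies together use at most
\[
\sum_{s=1}^k\Bigl(\frac{C4^s\eps_s^{-2-2\gamma_s}}{n}+6s\Bigr)\leq\frac{C4^k\eps^{-2-2\gamma_k}}{n}+3k(k+1)
\]
products, and the counting task uses only the term $s=k$. The assumption $2^k\leq\log_2(1/\eps)$ gives $\eps^{-\gamma_k}\geq\sqrt2$. The integral in \eqref{eq:M} equals $(\eps^{-\gamma_k}-1)/\gamma_k$ and is therefore at least $(1-2^{-1/2})\,2^k\eps^{-\gamma_k}$. Hence the first term on the right is at most $CM_k(\eps)$.
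\end{proof}

\end{document}
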